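\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{de}{Definition}[section]
\newtheorem{lem}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{claim}[de]{Claim}
\newtheorem{question}[de]{Question}

\DeclareMathOperator{\expect}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\err}{err}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}

\title{Slow amortization in secret sharing\\ and the scaling of complexity profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a fixed access structure with optimal information rate $1$ for
which rate $1-\varepsilon$ needs secrets of $2^{\varepsilon^{-\Theta(1)}}$
bits. For a uniform $N$-bit secret its best shares have
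$N+N/(\log N)^{\Theta(1)}$ bits. The lower bound holds for arbitrary
(non-linear) schemes, even with a small inverse polylogarithmic ratio of leaked
and missing information. We also show that, for a sufficiently large fixed $n$,
the Kolmogorov complexity profiles of $n$-tuples can all be multiplied by
$\lambda>0$ with logarithmic precision only if $\lambda$ is an integer. For
every other $\lambda$, some tuples of arbitrarily large complexity $N$ force an
error of $N/(\log N)^{O(1)}$. Both results follow from an integrality theorem
for the entropy of almost uniform random variables.
\end{abstract}

\section{Scaling: a reminder}

Suppose that we can share a secret of one million bits so that every share is
only one percent longer than the secret. Two million bits are then easy: we run
the scheme twice. It is less clear what to do with half a million bits. We may
pad the secret with zeros, but then the shares are twice as long as we hoped.

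We use the terminology of Kaced~\cite{Kaced}. An \emph{access structure}
$\Gamma$ is an upward-closed family of subsets of a finite set $\Ps$ of
participants. An \emph{$(\varepsilon_1,\varepsilon_2)$-nonperfect scheme} for
$\Gamma$ consists of a secret $\varkappa$ and shares $\sigma_p$, $p\in\Ps$, such
that
$$
H(\varkappa|\sigma_A)\le\varepsilon_1H(\varkappa)\quad(A\in\Gamma),\qquad
I(\varkappa:\sigma_B)\le\varepsilon_2H(\varkappa)\quad(B\notin\Gamma).
$$
It is \emph{perfect} if $\varepsilon_1=\varepsilon_2=0$. Its \emph{information
rate} is $H(\varkappa)/\max_pH(\sigma_p)$. The optimal rate of $\Gamma$ is a
supremum over secrets of all lengths. Beimel and Livne~\cite{BL} showed that it
need not be attained, but in their example the shares exceed the secret by less
than one bit. Applebaum and Arkis~\cite{AA} obtained good rates for large
families of structures by amortizing over very long secrets. Kaced showed how to
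reduce the secret of a nonperfect scheme to one bit while controlling the leak;
his construction keeps the old shares.

\begin{question}\label{q1}
For a fixed access structure, how long must the secret be before the rate is
within $\varepsilon$ of the optimum?
\end{question}

A similar question arises for Kolmogorov complexity $K$. The \emph{complexity
profile} $\vec K(a)$ of a tuple of strings $a=(a_1,\ldots,a_n)$ lists the
complexities $K(a_S)$ of all its subtuples. Kaced proved that complexity
profiles and entropy profiles have the same limit directions. These directions
form a cone, so in the limit a profile can be multiplied by any positive number.
The usual precision for complexity is, however, logarithmic (see the
survey~\cite{RSZ} for questions of this kind).

\begin{question}\label{q2}
For which $\lambda>0$ is $\lambda\vec K(a)$ always within $O(\log K(a))$ of a
complexity profile?
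\end{question}

\section{Obstacles to scaling}

Our first result says that the answer to Question~\ref{q1} can be exponential.

\begin{theo}\label{th-ss}
There are an access structure $\Gamma$ and a constant $c$ such that the
following holds for all large enough $N$, with $\varepsilon=(\log N)^{-c}$.
\begin{itemize}
\item[\textup{(a)}] $\Gamma$ has a perfect linear scheme for $N$-bit secrets
with shares of $N+O(N/\log N)$ bits.
\item[\textup{(b)}] In every $(\varepsilon,\varepsilon)$-nonperfect scheme for
$\Gamma$ with a uniformly distributed $N$-bit secret, some share has entropy
greater than $(1+\varepsilon)N$.
\item[\textup{(c)}] If strings $s$ and $a_p$ satisfy $K(s)=N$,
$K(s|a_A)\le\varepsilon N$ for $A\in\Gamma$, and $K(s|a_B)\ge(1-\varepsilon)N$
for $B\notin\Gamma$, then $K(a_p)>(1+\varepsilon)N$ for some $p$.
\end{itemize}
\end{theo}

Some assumption on the distribution of the secret is needed in (b). Without it
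one could run a huge scheme with a small probability and otherwise do nothing.

Our second result answers Question~\ref{q2} for long enough tuples. Distances
between profiles are taken in the maximum norm.

\begin{theo}\label{th-kc}
There are constants $n$ and $c$ such that for every real $\lambda>0$:
\begin{itemize}
\item[\textup{(a)}] if $\lambda$ is an integer, then for every $n$-tuple $a$ of
complexity $N$ the vector $\lambda\vec K(a)$ is within $O(\log N)$ of a
complexity profile;
\item[\textup{(b)}] otherwise there are $n$-tuples $a$ of arbitrarily large
complexity $N$ such that $\lambda\vec K(a)$ is at distance at least
$N/(\log N)^c$ from every complexity profile.
\end{itemize}
\end{theo}

Part (a) is folklore. Part (b) applies to $\lambda=1000.5$ as well as to
$\lambda=1/2$, so scaling up also fails.

The closest earlier work is that of K\"uhne and Yashfe~\cite{KY2} and of
Yashfe~\cite{Yashfe}, who encode finitely presented groups in entropic and in
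almost entropic matroids to prove undecidability. Further undecidability results
have appeared recently~\cite{Undec}. These results do not bound the speed at
which a given limit point is approached. Upper bounds on the approximation error
are known for algebraic matroids~\cite{Matera}. In quantum information, Slofstra
and Vidick~\cite{SV} used approximate representations of a fixed group to bound
the dimension of nearly optimal strategies. Our plan is similar, but we have no
vector space whose dimension could be counted.

The substitute for dimension is Theorem~\ref{th-int}. Informally, suppose that an
almost uniform random variable can be cut in two in $k$ commuting ways, and that
the halves of each cut can be exchanged without disturbing the other cuts. Then
its entropy is close to $2^k\log q$ for an \emph{integer} $q$. This remains true
when the hypotheses hold only up to $2^k/k^{c_0}$ bits, for a constant $c_0$.
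Section~\ref{sec-lat} sets up the language and Section~\ref{sec-int} proves this
theorem. Sections~\ref{sec-ss} and~\ref{sec-kc} obtain the $k$ cuts from a fixed
number of variables.

\subsection{Definitions}

Random variables have finite ranges, except for auxiliary randomness. Logarithms
are binary. We write $\imath(a)$ for the random variable $-\log p(a)$, where $p$
is the distribution of $a$. The \emph{densities} $\imath(a|b)$ and
$\imath(a:b|c)$ are defined from $\imath$ as $H(a|b)$ and $I(a:b|c)$ are defined
from $H$. A density with expectation $I$ satisfies Pinsker's bound
(see~\cite{Barron})
\begin{equation}\label{pinsker}
\expect|\imath(\cdots)|\le I+2\sqrt I .
\end{equation}

\begin{de}
A random variable $a$ is \emph{$D$-flat} if $\expect|\imath(a)-H(a)|\le D$.
\end{de}

A variable with at most $2^{H(a)+D}$ values is $O(D+1)$-flat, because
$\Pr[\imath(a)>H(a)+D+t]\le2^{-t}$.

We recall the \emph{typization} of a tuple of strings $a$ of complexity
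$N$~\cite{HRSV,Kaced}. Let $T(a)$ be the set of tuples $a'$ with
$K(a'_S|a'_{S'})\le K(a_S|a_{S'})$ for all $S,S'$. It can be enumerated from
$O(\log N)$ bits and contains $a$, so it has at least $2^{N-O(\log N)}$ elements.
Its projection to $S$ has at most $2^{K(a_S)+O(1)}$ elements, and the fibres have
at most $2^{K(a|a_S)+O(1)}$ elements. Let $\xi$ be uniform on $T(a)$. By the
Kolmogorov--Levin theorem, $H(\xi_S)=K(a_S)+O(\log N)$, and $\xi_S$ is
$O(\log N)$-flat.

\section{Approximate modular lattices}\label{sec-lat}

\subsection{Meets}

We say that $w$ is a \emph{$\delta$-meet} of $a$ and $b$ if $H(w|a)$, $H(w|b)$
and $I(a:b|w)$ are at most $\delta$. For all $a,b,w,z$ we have
\begin{gather}
H(z|w)\le H(z|a)+H(z|b)+I(a:b|w),\label{glb}\\
\imath(w)=\imath(a:b)+\imath(w|a)+\imath(w|b)-\imath(w|a,b)-\imath(a:b|w).
\label{val}
\end{gather}
So two $\delta$-meets determine each other up to $3\delta$ bits, and their
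entropy is $I(a:b)+O(\delta)$. The next lemma is a one-shot form of a known
consequence of the Ahlswede--K\"orner lemma~\cite{MMRV,Yashfe}.

\begin{lem}\label{lem-three}
Suppose that $I(a:b|z)$, $I(a:z|b)$, $I(b:z|a)$ and $\log(H(a,b)+2)$ are at most
$\delta$. Then some function of $(a,b)$ is an $O(\delta)$-meet of $a$ and $b$.
\end{lem}
\begin{proof}
Put $x=(a,b)$. The strong functional representation lemma~\cite{LEG} gives a
variable $r$ independent of $x$ and a function $w$ of $(x,r)$ such that $(x,w)$
is distributed as $(x,z)$ and
$$
H(w|r)\le I(x:z)+\log(I(x:z)+1)+4 .
$$
Hence $I(x:r|w)=H(w|r)-I(x:z)=O(\delta)$, and
$$
H(w|a,r)=I(x:w,r|a)\le I(b:z|a)+I(x:r|w)=O(\delta).
$$
The same holds for $H(w|b,r)$. Also $H(w|r)\ge I(x:z)\ge I(a:b)-\delta$, so
\eqref{val} gives $I(a:b|w,r)=O(\delta)$. Fix a value of $r$ for which the sum of
the three quantities is at most its mean.
\end{proof}

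Let $X_1,X_2,X_3$ be random variables, and let $D$ be an upper bound on all
$I(X_i:X_j)$, $i\ne j$, and all $\log(H(X_i)+2)$.

\begin{de}
An \emph{element} is a triple $a=(a_1,a_2,a_3)$ where $a_i$ is a function of
$X_i$. Its \emph{size} is $h(a)=H(a_1)$, and its \emph{defect} is
$$
D+\max\{H(a_1|a_2,a_3),\,H(a_2|a_1,a_3),\,H(a_3|a_1,a_2)\}.
$$
The \emph{error} of the relation $a\le b$ is $H(a_1|b_1)$. An equation stands for
two such relations.
\end{de}

The example to keep in mind is a pair of independent random vectors $X_1,X_2$,
with $X_3=X_1+X_2$ and $a_i=L(X_i)$ for a linear map $L$. In general the numbers
$H(a_i)$ differ by at most the defect, since
$H(a_3)\le I(a_3:a_2)+H(a_1)+H(a_3|a_1,a_2)$.

The element $0$ has constant components, and $a\vee b$ has components
$(a_i,b_i)$. The defect of $a\vee b$ is at most the sum of the two defects. The
purpose of the three components is to make meets exist. This is an entropic
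counterpart of Mal'cev's observation that congruences of a quasigroup permute.

\begin{lem}\label{lem-meet}
If $a$ and $b$ have defect at most $\delta$, there is an element $a\wedge b$ of
defect $O(\delta)$ whose $i$th component is an $O(\delta)$-meet of $a_i$ and
$b_i$, for $i=1,2,3$.
\end{lem}
\begin{proof}
Put $z=(a_1,b_2)$. Then
$$
I(b_3:z|a_3)\le I(X_3:a_1,X_2|a_3)\le I(X_3:X_2)+H(a_1|a_2,a_3)\le\delta,
$$
and symmetrically $I(a_3:z|b_3)\le\delta$. Moreover,
$I(a_3:b_3|z)\le I(a_2:b_1|a_1,b_2)+2\delta\le I(X_1:X_2)+2\delta$.
Lemma~\ref{lem-three} gives a meet $w_3$ of $a_3$ and $b_3$. We get $w_1,w_2$ in
the same way. The entropies of a function of $X_1$ and a function of $X_2$ add,
up to $D$. Hence $(w_1,w_2)$ is an $O(\delta)$-meet of $(a_1,a_2)$ and
$(b_1,b_2)$. Each of these two pairs determines $w_3$ up to $O(\delta)$, so
$H(w_3|w_1,w_2)=O(\delta)$ by \eqref{glb}. The other two bounds are symmetric.
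\end{proof}

We can now evaluate lattice terms on elements. A \emph{solution with error
$\delta$} of a system of lattice relations is an assignment of elements of defect
at most $\delta$ under which every relation has error at most $\delta$.

\begin{lem}\label{lem-transfer}
Suppose that a finite system of relations implies one more relation in every
modular lattice with $0$. Then every solution with error $\delta$ satisfies the
extra relation with error $O(\delta)$. The constant depends only on the terms
involved.
\end{lem}
\begin{proof}
Otherwise there are solutions with errors $\delta_\nu$, $\nu=1,2,\ldots$, on which
the error of the extra relation is not $O(\delta_\nu)$. Consider all sequences of
elements whose defects are $O(\delta_\nu)$. Write $a\le b$ for two sequences if
the errors are $O(\delta_\nu)$, and identify equivalent sequences. By
Lemma~\ref{lem-meet} and \eqref{glb} we get a lattice, with operations $\vee$ and
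$\wedge$. By \eqref{val},
\begin{equation}\label{modular}
h(a\vee b)+h(a\wedge b)=h(a)+h(b)+O(\delta_\nu).
\end{equation}
If $a\le c$, then $a\vee(b\wedge c)\le(a\vee b)\wedge c$. By \eqref{modular} the
two sides have the same size up to $O(\delta_\nu)$, so they are equivalent. Thus
the lattice is modular, and our solutions violate the implication in it.
\end{proof}

We call one application of Lemma~\ref{lem-meet} or~\ref{lem-transfer}, with terms
from a fixed finite list, a \emph{step}. A step multiplies the bound on defects
and errors by a constant. A \emph{round} consists of any number of steps that use
only the results of earlier rounds. So $O(\log k)$ rounds turn an error $\delta$
into $k^{O(1)}\delta$. Within these errors we may also use \eqref{modular}, and
conclude that comparable elements of equal size are equal.

\subsection{Operators and cuts}

In this subsection we work in an exact modular lattice. Let $v_1,\ldots,v_4$ be
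independent, and let $C_{ij}$ be the set of common complements of $v_i$ and $v_j$
in $[0,v_i\vee v_j]$. A \emph{frame} consists of the $v_i$ and of elements
$c_{12}\in C_{12}$, $c_{23}\in C_{23}$, $c_{14}\in C_{14}$. We call the members
of $C_{12}$ \emph{operators}. The following is a small part of von Neumann's
coordinatization~\cite{vN}.

\begin{lem}
The operators form a group whose product and inverse are lattice terms in the
arguments and the frame. This group acts on $[0,v_1]$ by lattice automorphisms,
and the action is also given by a lattice term.
\end{lem}
\begin{proof}
For $g\in C_{ij}$ with $i,j\le3$, the perspectivity
$\pi_g^{ij}(a)=(a\vee g)\wedge(v_j\vee v_4)$ is an isomorphism from
$[0,v_i\vee v_4]$ to $[0,v_j\vee v_4]$. It sends $v_i$ to $v_j$ and has inverse
$\pi_g^{ji}$. Let $\{i,j,l\}=\{1,2,3\}$, $g'\in C_{jl}$ and
$g''=(g\vee g')\wedge(v_i\vee v_l)$. By the modular law,
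$$
\pi_{g'}^{jl}\pi_g^{ij}(a)=(a\vee g\vee g')\wedge(v_l\vee v_4)
=(a\vee g'')\wedge(v_l\vee v_4).
$$
Taking $a=0$ and $a=v_i$, and using symmetry, we see that $g''\in C_{il}$. So
perspectivities compose along three distinct indices. For operators $g,g',g''$,
apply this rule four times to
$$
\pi^{12}_g\pi^{21}_{g'}\pi^{12}_{g''}
=\bigl(\pi^{12}_g(\pi^{21}_{g'}\pi^{32}_{c_{23}})\bigr)
\bigl(\pi^{23}_{c_{23}}\pi^{12}_{g''}\bigr).
$$
It shows that the left side is the perspectivity of an operator given by a term.
Hence the automorphisms $\pi^{21}_{c_{12}}\pi^{12}_g$ form a group. Each of them
determines its operator, because
$g=(c_{14}\vee\pi^{12}_g(c_{14}))\wedge(v_1\vee v_2)$.
\end{proof}

For the standard frame in the lattice of subspaces of $V^4$, this is $GL(V)$
acting on the subspaces of $V$. Perspectivities, and hence operators, preserve
size by \eqref{modular}.

A \emph{cut} of $y$ is a pair $e=(e^0,e^1)$ of \emph{halves} with $e^0\vee e^1=y$
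and $e^0\wedge e^1=0$. It \emph{splits} $a$ if
$a=(a\wedge e^0)\vee(a\wedge e^1)$. By modularity the split elements form a
sublattice, and $a\mapsto(a\wedge e^0,a\wedge e^1)$ identifies it with
$[0,e^0]\times[0,e^1]$. Two cuts \emph{commute} if each splits both halves of the
other. The halves of finitely many pairwise commuting cuts lie in a Boolean
sublattice: decompose along one cut and use induction in the two factors.

\subsection{From profiles to solutions}

Fix a finite system of lattice equations. Let $\mathcal T$ consist of its subterms
and of the join $\top$ of all its unknowns. Substitute subspaces of a space $W$
for the unknowns, and let $W_\tau$ be the value of $\tau\in\mathcal T$. In
$W\oplus W$ put
$$
W_{\tau,1}=W_\tau\oplus0,\qquad W_{\tau,2}=0\oplus W_\tau,\qquad
W_{\tau,3}=\{(w,w):w\in W_\tau\}.
$$
For $S\subseteq\mathcal T\times\{1,2,3\}$ let $W_S$ be the sum of the corresponding
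subspaces. We call $S$ \emph{small} if it is contained in some
$\{\tau\}\times\{1,2,3\}$ or in some $R\times\{i\}$. Here $R$ is $\{\tau,\top\}$,
or a subterm with its two arguments, or the two sides of an equation.

\begin{lem}\label{lem-profile}
Let $\kappa>0$ and $D\ge\log(\kappa\dim W+2)$. Suppose that
$\dim(W_\tau+W_{\tau'})-\dim(W_\tau\cap W_{\tau'})\le D/\kappa$ for each equation
$\tau=\tau'$. Let $\xi_{\tau,i}$ be random variables with
$|H(\xi_S)-\kappa\dim W_S|\le D$ for all small $S$. Then the triples $\xi_\tau$ of
the unknowns form a solution with error $O(D)$, and every $\xi_\tau$ equals the
value of $\tau$ with error $O(D)$.
\end{lem}
\begin{proof}
Let $X_i=(\xi_{\tau,i})_{\tau\in\mathcal T}$. It is determined by $\xi_{\top,i}$ up
to $O(D)$, so $I(X_i:X_j)=O(D)$. The sets $\{\tau\}\times\{1,2,3\}$ show that all
defects are $O(D)$. The other small sets show that, up to $O(D)$, the triple of a
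subterm is the join or meet of the triples of its arguments, and that the triples
of the two sides of an equation agree. Use induction on subterms.
\end{proof}

\section{Integrality}\label{sec-int}

\begin{de}
A \emph{$k$-cube on $y$} consists of a frame, an element $y\le v_1$, pairwise
commuting cuts $e_1,\ldots,e_k$ of $y$, and operators $T_1,\ldots,T_k$ such that
$T_i$ exchanges the halves of $e_i$ and fixes the halves of $e_j$ for $j\ne i$. A
$k$-cube \emph{with error $\delta$} is a solution of these lattice relations with
error $\delta$.
\end{de}

\begin{theo}\label{th-int}
There is a constant $c_0$ with the following property. Suppose that for infinitely
many $k$ we have a $k$-cube on an element $y$ with error $\delta=2^k/k^{c_0}$, and
that the first component of $y$ is $\delta$-flat. If $h(y)/2^k$ tends to a finite
limit $\lambda$, then $2^\lambda$ is an integer.
\end{theo}

\emph{Sketch of the proof:} The cuts should divide $y$ into $2^k$ cells of size
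$\lambda$. We cannot define a cell as a meet of $k$ halves, since the errors are
far larger than a cell. Instead we build a noisy channel with $2^k$ outputs, for
which the chain rule is exact, and whose outputs carry the right information when
they are grouped into halfspaces. A random ordering of the outputs then shows that
a typical single output has error $o(1)$. At this precision a trace computation
gives an integer.

\medskip

We begin with this last computation.

\begin{lem}\label{lem-trace}
Consider a sequence of triples $(P,Q,W)$ in which $P$ and $Q$ are independent given
$W$. If $I(P:W|Q)\to0$, $I(Q:W|P)\to0$ and $\imath(P:Q)\to\lambda$ in probability,
then $2^\lambda$ is an integer.
\end{lem}
\begin{proof}
Call a pair of values $(p,q)$ good if its density is within $\eta$ of $\lambda$.
Let $\eta\to0$ so slowly that $(P,Q)$ is good with probability $1-o(1)$. Put
$M_{pq}=\Pr[p,q]/\sqrt{\Pr[p]\Pr[q]}$ for good pairs, and $M_{pq}=0$ otherwise. By
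Cauchy--Schwarz $M$ has norm at most $1$. So the eigenvalues $t_i$ of $MM^{T}$ lie
in $[0,1]$, and
$$
\textstyle\sum_it_i=\expect\bigl[2^{\imath(P:Q)};\ (P,Q)\text{ good}\bigr]\to2^\lambda .
$$
Take copies $\hat P,\hat Q$ of $P,Q$ over $W$, so that all four variables are
independent given $W$. The pairs $(\hat P,Q)$, $(P,Q)$, $(P,\hat Q)$,
$(\hat P,\hat Q)$ have the same law, so all are good with probability $1-o(1)$. Let
$\nu$ be the law of the Markov chain $\hat P-Q-P-\hat Q$ with these consecutive
marginals. The divergence of the true law from $\nu$ is
$$
I(\hat P:P|Q)+I(\hat Q:\hat P,Q|P)\le I(P:W|Q)+I(Q:W|P)\to0 .
$$
So the four pairs are good with probability $1-o(1)$ under $\nu$ too. Expanding
$\tr(MM^T)^2$, we get
$$
\textstyle\sum_it_i^2=\expect_\nu\Bigl[\frac{\Pr[\hat p,\hat q]}{\Pr[\hat p]\Pr[\hat q]};\
\text{all four pairs good}\Bigr]\to2^\lambda .
$$
The distance from $\sum t_i$ to an integer is at most $2\sum t_i(1-t_i)$, which
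tends to $0$.
\end{proof}

The rest of this section proves Theorem~\ref{th-int}. Put $N=h(y)$ and
$\Omega=\F_2^k$, and let $\mu$ be the uniform measure on $\Omega$. A
\emph{halfspace} is a set $\{b\in\Omega:\sum_i\theta_{i,b_i}\le s\}$ with real
parameters. Every halfspace is defined by a Boolean formula of depth $O(\log k)$
with gates $\neg$ and binary $\vee$. Indeed, the parameters can be replaced by
integers of $O(k\log k)$ bits~\cite{Muroga}, and these can be added and compared in
logarithmic depth by carry-save addition. Call a set \emph{simple} if it has a
formula of depth at most $c_1\log k$. We fix $c_1$ so that halfspaces and
intersections of two halfspaces are simple.

We write $\approx$ and $\lesssim$ for relations that hold up to $O(\rho)$, where
$\rho=k^{c_2}\delta$ and $c_2$ is a large absolute constant. We take $c_0=c_2+5$, so
that $k^4\rho=o(2^k)$.

\subsection{Simple sets}

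In the \emph{ideal model}, $x$ and $x'$ are independent uniform functions
$\Omega\to\F_2$, their restrictions to $A$ are $x_A$ and $x'_A$, and
$\Delta_{g,A}=(x(b)+x'(b+g))_{b\in A}$.

\begin{claim}\label{cl-model}
There are random variables $x,x'$, both containing $X_2$, and variables
$x_A,x'_A,\Delta_{g,A}$ for simple $A$ and $g\in\Omega$, such that:
\begin{itemize}
\item $x_A$ is a function of $x=x_\Omega$, and $x'_A$ is a function of
$x'=x'_\Omega$;
\item for each fixed $g$, the joint entropy given $X_2$ of any bounded number of
these variables is $\approx N/2^k$ times its value in the ideal model;
\item $\expect|\imath(x|X_2)-N|\approx0$.
\end{itemize}
\end{claim}
\begin{proof}
To a formula $\Phi$ in the variables $b_i$ we assign a pair $[\Phi]$. Put $[b_i]=e_i$,
$[1]=(0,y)$ and $[0]=(y,0)$. Negation exchanges the halves, and
$[\Phi\vee\Psi]=([\Phi]^0\wedge[\Psi]^0,[\Phi]^1\vee[\Psi]^1)$. Let $T_g$ be the
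product of the $T_i$ with $g_i=1$, computed along a balanced tree. By induction on
the tree, $T_g$ exchanges the halves of $e_i$ if $g_i=1$ and fixes them otherwise.

For formulas of depth $O(\log k)$, induction on the depth gives the following facts
in $O(\log k)$ rounds.
\begin{itemize}
\item[(i)] The $[\Phi]$ are pairwise commuting cuts of $y$. If $\Phi$ has no
variables, $[\Phi]$ is $[0]$ or $[1]$ according to its value.
\item[(ii)] Let $\Phi_\alpha$ be $\Phi$ with $b_i$ replaced by the constant $\alpha$.
Then corresponding halves of $[\Phi]$ and $[\Phi_\alpha]$ have the same meet with
$e_i^\alpha$.
\item[(iii)] $T_g[\Phi(b)]=[\Phi(b+g)]$.
\end{itemize}
The induction steps for (i) and (ii) take place in the Boolean lattice of a bounded
number of commuting cuts. The step for (iii) uses that operators are automorphisms.

By (iii), $T_i$ fixes $[\Phi_\alpha]^1$ and exchanges its meets with $e_i^0$ and
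$e_i^1$. So each meet has half its size. By (ii), $h([\Phi]^1)$ is therefore the
average of $h([\Phi_0]^1)$ and $h([\Phi_1]^1)$, up to $k^{O(1)}\delta$. Eliminating
the $k$ variables in turn, we get $h([\Phi]^1)\approx N\mu(\Phi)$.

Apply this to $\Psi$ and $\Phi\vee\Psi$. It shows that $[\Phi]^1\le[\Psi]^1$, with
error $k^{O(1)}\delta$, whenever $\Phi$ implies $\Psi$. So, within such errors, we
may write $[A]$ for $[\Phi]^1$ when $\Phi$ defines $A$. Unions become joins, disjoint
sets give independent elements, and $T_g[A]=[A+g]$.

Consider the three elements
$$
[A],\qquad [A+g]':=\pi^{12}_{c_{12}}[A+g]=\pi^{12}_{T_g}[A],\qquad
[A]_g:=([A]\vee v_2)\wedge T_g .
$$
The last two are perspective images of $[A]$, so they respect unions and have size
$\approx N\mu(A)$. Any two of the three have the join
$([A]\vee T_g)\wedge([A]\vee v_2)$. Given boundedly many sets, decompose them into
the atoms $B$ of the Boolean algebra that they generate. The elements $[B]$ and
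$[B+g]'$, over all atoms, are independent. So an atom contributes $0$, $N\mu(B)$ or
$2N\mu(B)$ to the size of a join, according as none, one, or at least two of its
three elements occur. This is the ideal model. Thus the first components of $[A]$,
$[A]'$ and $[A]_g$ have the required entropies. They are functions of $X_1$, so
conditioning on $X_2$ changes these entropies by at most $\delta$.

Let $\Delta_{g,A}$ be the first component of $[A]_g$. It remains to make $x_A$ an
\emph{exact} function of $x$. Put $x=(y_1,y_3,X_2)$, where the $y_i$ are the
components of $y$. Given $X_2$, the variables $x$ and $y_1$ determine each other up
to $\delta$. Together with \eqref{pinsker} this gives the last assertion. For
$a=[A]$ we have $a\le y$. Comparing the entropies of the components of $a\vee y$ and
$y$, we see that $H(a_i|y_i)\approx0$ for all $i$. Hence $H(a_1|a_2,y_3)\approx0$ and
$$
I(y_1:a_2,y_3|a_1)\le I(X_1:X_3)+H(a_2|a_1,y_3)\approx0 .
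$$
So $a_1$ is an $O(\rho)$-meet of $y_1$ and $(a_2,y_3)$. Lemma~\ref{lem-three} with
$z=a_1$ gives another meet that is a function of $x$. For $A\ne\Omega$ take it as
$x_A$. By \eqref{glb}, replacing $a_1$ by $x_A$ changes entropies by $O(\rho)$. Define
$x'$ and $x'_A$ in the same way from $[\Omega]'$ and $[A]'$.
\end{proof}

From now on all entropies and densities are conditional on $X_2$, which we omit.

\subsection{A channel with one output per cell}

For $j=0,\ldots,k$ we define a channel $Z^j$ with input $x$ and a channel $Z'^j$ with
input $x'$. Each has a \emph{public part} and one output for each $b\in\F_2^j$. For
$j=0$ the public part is empty and the only output is the input.

For $j>0$ let $V_\alpha=\{b\in\Omega:b_j=\alpha\}$ and
$$
U_0=\Delta_{0,V_0},\qquad U_1=(\Delta_{0,V_1},x'_{V_0}).
$$
The channel $Z^j$ does the following, independently for $\alpha=0$ and $\alpha=1$. It
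samples $(U_\alpha,x')$ from its conditional law given the input $x$, and runs
$Z'^{j-1}$ on this sample of $x'$. The output $(b,\alpha)$ of $Z^j$ is the output $b$
of run $\alpha$. The public part consists of the samples of $U_0,U_1$ and the public
parts of both runs. We define $Z'^j$ by exchanging the roles of $x$ and $x'$. Thus the
unused half of $x'$ is hidden in one run and public in the other, as in the direct sum
arguments of information complexity~\cite{BR}.

We identify $A\subseteq\F_2^j$ with $A\times\F_2^{k-j}$. Let $Z^j_A$ consist of the
public part and the outputs indexed by $A$. For a halfspace $A$ put
$$
\err_j(A)=H(x_A|Z^j_A)+I(x:Z^j_A|x_A),
$$
and define $\err'_j(A)$ symmetrically.

\begin{claim}\label{cl-tree}
For every halfspace $A$, the averages of $\err_k(A+g)$ and of $\err'_k(A+g)$ over
$g\in\Omega$ are $O(k\rho)$.
\end{claim}
\begin{proof}
We have $\err_0\approx0$. For a halfspace $B\subseteq\F_2^{j-1}$ write $F=Z'^{j-1}_B$
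and
\begin{align*}
r_0(B)&=H(x'_{B\cap V_0}|F)+I(x'_{V_0}:F|x'_B),\\
r_1(B)&=H(x'_{B\cap V_1}|x'_{V_0},F)+I(x':F|x'_{V_0},x'_B).
\end{align*}
The chain rule and Claim~\ref{cl-model} give
\begin{equation}\label{split}
r_0(B)+r_1(B)\lesssim\err'_{j-1}(B).
\end{equation}
Let $A\subseteq\F_2^j$ be a halfspace with sections $A_0,A_1$ along the last
coordinate. These are halfspaces too. We show that
\begin{equation}\label{merge}
\err_j(A)\lesssim r_0(A_0)+r_1(A_1).
\end{equation}
Put $F_\alpha=Z'^{j-1}_{A_\alpha}$. Then $Z_A^j$ consists of $(U_0,F_0)$ and
$(U_1,F_1)$, which are independent given $x$. Within one run, $(x,U_\alpha,x')$ has
its original law, so Claim~\ref{cl-model} applies to it. Given $U_\alpha$, the
restrictions of $x$ and $x'$ to $A_\alpha\cap V_\alpha$ nearly determine each other.
Hence
$$
H(x_A|Z_A^j)\lesssim\sum_\alpha H(x_{A_\alpha\cap V_\alpha}|U_\alpha,F_\alpha)
\lesssim H(x'_{A_0\cap V_0}|F_0)+H(x'_{A_1\cap V_1}|x'_{V_0},F_1).
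$$
Next, by conditional independence and because $I(x:U_\alpha)\approx0$,
$$
I(x:Z_A^j|x_A)\le\sum_\alpha I(x:U_\alpha,F_\alpha|x_A)
\lesssim\sum_\alpha\bigl(I(x,U_\alpha:F_\alpha)-I(x_A,U_\alpha:F_\alpha)\bigr).
$$
For $\alpha=0$ we use three facts: $F_0$ is generated from $x'$ alone,
$I(x,U_0:x'|x'_{V_0})\approx0$, and $(x_A,U_0)$ nearly determines $x'_{A_0\cap V_0}$.
They show that the summand is
$$
\lesssim I(x'_{V_0}:F_0|x'_{A_0\cap V_0})\lesssim I(x'_{V_0}:F_0|x'_{A_0}).
$$
The second inequality holds since $I(x'_{V_0}:x'_{A_0}|x'_{A_0\cap V_0})\approx0$. For
$\alpha=1$, the pair $(x_A,U_1)$ nearly determines $(x'_{V_0},x'_{A_1})$, so the
summand is $\lesssim I(x':F_1|x'_{V_0},x'_{A_1})$. This proves \eqref{merge}.

When $A$ is translated at random, each section is translated at random and is put in
position $0$ or $1$ with equal probability. By \eqref{split} and \eqref{merge}, the
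largest average error over halfspaces at level $j$ exceeds that at level $j-1$ by
$O(\rho)$.
\end{proof}

Now run $Z=Z^k$ on $x$ and $Z'=Z'^k$ on $x'$, with independent randomness. Write
$\Delta_g=\Delta_{g,\Omega}$ and $\Psi_g(A,B)=I(Z_A:Z'_B|\Delta_g)$. Replacing $Z_A$ by
$x_A$ increases this quantity by at most $H(x_A|Z_A)$ and decreases it by at most
$I(x:Z_A|x_A)$. The same applies to $Z'_B$. So for halfspaces
\begin{equation}\label{psi}
\bigl|\Psi_g(A,B)-N\mu((A+g)\cap B)\bigr|\lesssim\err_k(A)+\err'_k(B).
\end{equation}

\subsection{Single cells}

Order the outputs of $Z$, and separately those of $Z'$. Let $Z_b$ be the output $b$,
and let $Z_{<b}$ consist of the public part and the earlier outputs. Put
$$
\gamma_g(b,b')=I(Z_b:Z'_{b'}|Z_{<b},Z'_{<b'},\Delta_g)\ge0 .
$$
This is the mixed second difference of $\Psi_g$ when $b$ and $b'$ are added to the sets
of their predecessors.

\begin{claim}\label{cl-diag}
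For some choice of the two orders,
$2^{-k}\sum_{g}\sum_b\gamma_g(b,b+g)\ge N-O(k^4\rho)$.
\end{claim}
\begin{proof}
The sum of $\gamma_g(b,b')$ over all pairs telescopes. By \eqref{psi} and
Claim~\ref{cl-tree} for $\emptyset$ and $\Omega$, it is $N+O(k\rho)$. We bound the
contribution of the pairs with $b'\ne b+g$ for random orders.

Let $\theta_{i,\alpha}$ be independent and uniform in $[0,1]$, and order the outputs of
$Z$ by $\theta(b)=\sum_i\theta_{i,b_i}$. For a function $f$ of subsets of $\Omega$, let
$\partial_bf$ be its increment when $b$ is added to its predecessors. Fix $i$ and
$\alpha$. Let $A_s^+$ and $A_s^-$ be the set $\{b:\theta(b)\le s\}$ with
$\theta_{i,\alpha}$ replaced by $0$ and by $1$, respectively. Then
\begin{equation}\label{sweep}
\expect\sum_{b:\,b_i=\alpha}\partial_bf=\int_0^k\expect\bigl[f(A_s^+)-f(A_s^-)\bigr]\,ds .
\end{equation}
To see this, fix $s$ and the other parameters, and let $\theta_{i,\alpha}$ decrease
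from $1$ to $0$. The set grows from $A_s^-$ to $A_s^+$, almost surely one point at a
time. Only points with $b_i=\alpha$ enter. The point $b$ enters when $\theta(b)=s$, and
at that moment the set consists of its predecessors. Now integrate over $s$, and for
each $b$ change the variable from $s$ to the value of $\theta_{i,\alpha}$ at its entry.

Order the outputs of $Z'$ in the same way, independently. Define $B^\pm_{s'}$ for this
order and the pair $(i,\alpha')$, where $\alpha'=\alpha+g_i+1$. Apply \eqref{sweep} to
both arguments of $\Psi_g$. The expected sum of $\gamma_g(b,b')$ over $b_i=\alpha$,
$b'_i=\alpha'$ becomes the integral over $[0,k]^2$ of
$$
\expect\bigl[\Psi_g(A_s^+,B_{s'}^+)-\Psi_g(A_s^+,B_{s'}^-)
-\Psi_g(A_s^-,B_{s'}^+)+\Psi_g(A_s^-,B_{s'}^-)\bigr].
$$
The main terms in \eqref{psi} cancel, because $(A_s^+\setminus A_s^-)+g$ and
$B_{s'}^+\setminus B_{s'}^-$ are disjoint. The law of each of the four halfspaces is
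invariant under a group of translations of index $2$. So its expected error is at most
twice the bound of Claim~\ref{cl-tree}, and the integral is $O(k^3\rho)$. Every pair
with $b'\ne b+g$ is counted for one of the $2k$ choices of $(i,\alpha)$. It remains to
average over $g$ and fix the orders.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th-int}]
Choose $b,b'\in\Omega$ independently and uniformly. Put $g=b+b'$ and
$C=(Z_{<b},Z'_{<b'},\Delta_g)$. Densities below are computed for fixed $b,b'$, and
expectations include the choice of $b,b'$. Let
$$
J_b=\imath(x:Z_b|Z_{<b}),\qquad J'_{b'}=\imath(x':Z'_{b'}|Z'_{<b'}),\qquad
G=\imath(Z_b:Z'_{b'}|C).
$$
Given $(x,Z_{<b})$, the output $Z_b$ is independent of $(x',C,Z'_{b'})$. Therefore
$$
J_b=\imath(Z_b:C|Z_{<b})+G+\imath(Z_b:x,x'|C,Z'_{b'}).
$$
The chain rule gives $\expect J_b\le H(x)/2^k=\lambda+o(1)$, and Claim~\ref{cl-diag}
gives $\expect G\ge\lambda-o(1)$. So the first and the last density on the right have
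expectation $o(1)$. By \eqref{pinsker}, $\expect|J_b-G|\to0$. The same argument applies
to $J'_{b'}$, and hence $\expect|J_b-J'_{b'}|\to0$.

The variable $J'_{b'}$ does not depend on the index $b$. By convexity,
$\expect|\bar J-J'_{b'}|\to0$, where
$$
\bar J=2^{-k}\sum_bJ_b=2^{-k}\bigl(\imath(x)-\imath(x:Z_\emptyset)-\imath(x|Z_\Omega)\bigr).
$$
The last two densities have expectation $O(k\rho)$ by Claim~\ref{cl-tree}. So
\eqref{pinsker} and the last assertion of Claim~\ref{cl-model} give
$\expect|\bar J-\lambda|\to0$. Consequently $\expect|G-\lambda|\to0$.

Put $P=Z_b$, $Q=Z'_{b'}$ and $W=(x,x')$. By averaging, we can fix $b,b'$ and the values
of $C$ and $X_2$ so that
$$
I(P:W|Q)+I(Q:W|P)+\expect|\imath(P:Q)-\lambda|\to0 .
$$
After this conditioning $P$ and $Q$ are still independent given $W$.
Lemma~\ref{lem-trace} finishes the proof.
\end{proof}

\section{Scaling of secret sharing schemes}\label{sec-ss}

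We need one finite system of equations that produces $k$-cubes for all $k$, with a
polynomial loss in the error, and that has good approximate solutions in subspaces.

\subsection{Stacks}

The system describes six stacks of bits; it is a relative of Houghton's
groups~\cite{Houghton}. We write $u\cdot z$ for the action of an operator $u$ on a cut
$z$, and for $uzu^{-1}$ if $z$ is an operator.

\begin{de}
A \emph{stack system of width $k$} consists of a frame, operators $u_{qp}$ for distinct
$p,q\le6$, and cuts $e_{i,p}$ of $v_1$ and operators $T_{i,p}$ for $i\le k$, $p\le6$.
For distinct $p,q,r,s$ we require:
\begin{itemize}
\item[\textup{(S1)}] $u_{pq}u_{qp}=1$, $\ u_{rq}u_{qp}=u_{rp}$, and
$u_{qp}u_{sr}=u_{sr}u_{qp}$;
\item[\textup{(S2)}] $u_{qp}\cdot z_p=z_q$ and $u_{qp}\cdot z_r=z_r$ for each of the
$2k$ families $z_p=e_{i,p}$ and $z_p=T_{i,p}$;
\item[\textup{(S3)}] the $e_{i,p}$ and $T_{i,p}$ form a $6k$-cube on $v_1$.
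\end{itemize}
\end{de}

Informally, $u_{qp}$ moves the top $k$ bits from stack $p$ to stack $q$.

\begin{lem}\label{lem-stack}
A stack system of width $1$ with error $\delta$ yields, for every $k\ge2$, a $k$-cube on
$v_1$ with error $k^{O(1)}\delta$.
\end{lem}
\begin{proof}
It is enough to double the width in a bounded number of rounds, since surplus cuts can
be discarded. Put
$$
U_{qp}=u_{qr}u_{qp}u_{rp},\qquad z^*_p=u_{pr}\cdot z_p,
$$
where $r$ is a spare index. The choice of $r$ does not matter. Indeed,
$u_{qr}=u_{qs}u_{sr}$, the factor $u_{sr}$ commutes with $u_{qp}$, and
$u_{sr}u_{rp}=u_{sp}$. Similarly $u_{pr}=u_{ps}u_{sr}$, and $u_{sr}$ fixes $z_p$. The
new system consists of the $U_{qp}$ and of all families $z$ and $z^*$.

The first two relations in (S1) follow by using the same spare index in both factors.
The third follows by using six distinct indices. For (S2) we have
$$
U_{qp}\cdot z_p=u_{qr}u_{qp}\cdot z_r=z_q,\qquad
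U_{qp}\cdot z^*_p=u_{qr}u_{qp}\cdot z_p=z^*_q .
$$
With five distinct indices we see that $U_{qp}$ fixes $z_s$ and $z_s^*$. Finally, every
relation in (S3) involves at most two families $w,z$, and is preserved by operators. It
follows from the old relations because
\begin{align*}
(w_p,z_p^*)&=u_{pr}\cdot(w_r,z_p),&(w_q,z^*_p)&=u_{pr}\cdot(w_q,z_p),\\
(w^*_p,z^*_p)&=u_{pr}\cdot(w_p,z_p),&(w^*_q,z^*_p)&=u_{qs}u_{pr}\cdot(w_q,z_p).
\end{align*}
Each new relation used a bounded number of old ones.
\end{proof}

Here are approximate solutions of width $1$. Let $V$ have a basis indexed by the
$6$-tuples of binary words of total length $\ell\ge2$. Put $m=\frac14\dim V=2^{O(\ell)}$.
The operator $u_{qp}$ moves the top bit of word $p$ onto word $q$; we extend this partial
bijection of the basis arbitrarily to a permutation. The operator $T_p$ flips the top bit
of word $p$, if there is one. The cut $e_p$ sorts the basis by this bit, an empty word
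counting as $0$.

All but an $O(1/\ell)$ fraction of the tuples have at least three bits in every word. So
every equation holds up to dimension $O(m/\ell)$. Moreover, every subterm has dimension
a fixed integer multiple of $m$, up to $O(m/\ell)$. Indeed, the subterms of the frame
relations and of the group operations have dimensions that are fixed multiples of
$\dim V$. Those of the action on a subspace $a$ have dimension $\dim a$ or
$\dim a+\dim V$, or are of the previous kind. A half of a cut has dimension about $2m$,
and halves of two different cuts meet in dimension about $m$.

Form the subspaces $W_{\tau,i}$ of $X=V^8$ as in Lemma~\ref{lem-profile}, and let
$\mathcal E$ be their index set. The dimension formula for sums and intersections now
gives an integer function $f$, independent of $\ell$ and of the field, such that
\begin{equation}\label{small}
\dim W_S=mf(S)+O(m/\ell)\qquad\text{for all small }S\subseteq\mathcal E .
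\end{equation}

\subsection{The access structure}

We have no control over the sets that are not small. We hide their dimensions by a
padding, in the spirit of the inflation of K\"uhne and Yashfe~\cite{KY1}.

Give each $e\in\mathcal E$ a twin $e'$ with $W_{e'}=W_e$, and declare the subsets of
$\{e,e'\}$ small. For each set $J$ of indices that is not small, take new copies $X_{J,e}$
($e\in J$) of $X$, and identify $X$ with the diagonal of their direct sum. There are no
other identifications. In other words, $X$ is shared additively among $J$. Put
$$
W^+_e=W_e+\sum_{J\ni e}X_{J,e}.
$$
The dimension of $X+W_S^+$ is always a fixed multiple of $\dim X=32m$. If $S$ is not small,
then $W_S^+$ contains $X$. If $S$ is small, it contains no $J$, so the summands $X_{J,e}$
with $e\in S$ are independent modulo $X$. In this case
$\dim W_S^+=\dim W_S+m\sum_{e\in S}d_e$ for fixed integers $d_e$. By \eqref{small}, the
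family formed by $X$ and all $W_e^+$ has dimension function $mF+O(m/\ell)$, for a fixed
integer polymatroid $F$.

We pass to a matroid by Helgason's expansion~\cite{Helgason}, as Csirmaz does
in~\cite{Csirmaz}. Replace each member $z$ of the family by a set $\Ps_z$ of $F(z)$
participants. On the union $\Ps$ of these sets,
$$
\rk(J)=\min_S\bigl(F(S)+|J\setminus\Ps_S|\bigr)
$$
is the rank function of a matroid without loops, and $\rk(\Ps_S)=F(S)$. Let $\Gamma$ be
the family of spanning sets of this matroid.

\begin{proof}[Proof of Theorem~\ref{th-ss}\textup{(a)}]
For $p\in\Ps_z$, let $L_p$ be spanned by $m$ generic vectors of the subspace $z$. Let $L_0$
be spanned by $m$ generic vectors of the sum of all the subspaces. By Rado's theorem
(see~\cite{Lovasz}), generic vectors, one from each of the subspaces $Y_1,\ldots,Y_r$, have
rank $\min_R(\dim Y_R+r-|R|)$. Hence, up to $O(m/\ell)$,
$$
\dim L_J=m\rk(J),\qquad\dim(L_0+L_J)=m\min\{\rk(J)+1,\rk(\Ps)\}.
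$$
Genericity means that boundedly many minors of degree $O(m)$ do not vanish. So a field of
characteristic $2$ and size $O(m)$ suffices.

We remove the imperfection by shrinking the secret, as is possible for all linear
schemes~\cite{JK}. Intersect $L_0$ with all $L_A$, $A\in\Gamma$. In the resulting space,
take a complement $L$ to the sum of its intersections with all $L_B$, $B\notin\Gamma$. Then
$\dim L=m-O(m/\ell)$. The restrictions of a uniformly random linear functional to $L$ and to
the $L_p$ form a perfect scheme. It has rate $1-O(1/\ell)$ and a secret of $2^{O(\ell)}$
bits. Given $N$, choose $\ell=\Theta(\log N)$ so that this secret has at most $\sqrt N$ bits,
and concatenate independent copies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-ss}\textup{(b)} and \textup{(c)}]
Suppose that (b) or (c) fails for infinitely many $N$. Put $D=\varepsilon N$, and write
$\approx$ for equality up to $O(D)$; for densities this is meant in $L^1$. After typization
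in case (c), we have
$$
\imath(\varkappa)\approx N,\qquad H(\sigma_p)\le N+O(D),\qquad
H(\varkappa|\sigma_A)\approx0\quad(A\in\Gamma),\qquad
I(\varkappa:\sigma_B)\approx0\quad(B\notin\Gamma).
$$
We first show that
\begin{equation}\label{rank}
\imath(\sigma_J)\approx N\rk(J)\qquad\text{for all }J\subseteq\Ps .
\end{equation}
This is a robust form of the usual link between ideal schemes and matroids
(see~\cite{Csirmaz}). Let $R$ be a basis and $p\in R$. Then
$I(\varkappa:\sigma_p|\sigma_{R-p})\approx N$. Hence $I(\sigma_p:\sigma_{R-p})\approx0$ and
$H(\sigma_p|\sigma_{R-p},\varkappa)\approx0$. By \eqref{pinsker},
$$
\imath(\sigma_p)\approx\imath(\sigma_p|\sigma_{R-p})\approx\imath(\varkappa|\sigma_{R-p})\approx N,
$$
and \eqref{rank} follows for independent sets.

Now let $J$ be independent and let $p\notin J$ be spanned by $J$. Extend $J$ to a basis $R$.
For some $q\in J$ the set $R-q+p$ is a basis, so
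$H(\sigma_p|\sigma_R)\le H(\varkappa|\sigma_R)+H(\sigma_p|\sigma_{R-q},\varkappa)\approx0$.
For $r\in R\setminus J$ the set $R-r+p$ is forbidden, so
$H(\sigma_r|\sigma_{R-r+p})\approx N$. Thus
$H(\sigma_{J+p})\approx H(\sigma_R)-N|R\setminus J|\approx H(\sigma_J)$. So
$\imath(\sigma_p|\sigma_J)\approx0$, which proves \eqref{rank}.

Let $\chi$ be the tuple of shares that come from $X$, and $\eta_e$ the tuple that comes from
$W_e^+$. The spaces $X,W_e^+,W_{e'}^+$ contain $W_e$ and are independent modulo $W_e$. So, by
\eqref{rank}, Lemma~\ref{lem-three} applies to $\chi,\eta_e,\eta_{e'}$. It gives an
$O(D)$-meet $\xi_e$ of $\chi$ and $\eta_e$. By \eqref{val} and \eqref{rank}, $\xi_e$ is
$O(D)$-flat. For small $S\subseteq\mathcal E$ we have
$$
H(\xi_S)\le I(\chi:\eta_S)+O(D)\approx Nf(S).
$$
Since $H(\eta_e|\xi_e)\approx H(\eta_e|\chi)\approx Nd_e$, we also have
$$
H(\xi_S)\ge H(\eta_S)-\sum_{e\in S}H(\eta_e|\xi_e)\approx Nf(S).
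$$
Apply Lemma~\ref{lem-profile} with $\ell\ge N$ and $\kappa=N/m$. We get a stack system of width
$1$ with error $O(D)$, in which $h(v_1)\approx4N$ and the first component of $v_1$ is
$O(D)$-flat.

Choose $k$ with $\frac14<h(v_1)/2^k\le\frac12$, so that $k=\log N+O(1)$. Lemma~\ref{lem-stack}
gives a $k$-cube on $v_1$ with error $k^{O(1)}D$. This is at most $2^k/k^{c_0}$ if $c$ is large
enough. Along a subsequence, $h(v_1)/2^k$ tends to some $\lambda\in[\frac14,\frac12]$. Then
$1<2^\lambda<2$, which contradicts Theorem~\ref{th-int}.
\end{proof}

\section{Scaling of complexity profiles}\label{sec-kc}

Above we were free to choose $k$. To exclude factors $\lambda>1$ we need equations with exact
finite solutions, whose sizes force a $k$-cube for one particular $k$. The sizes must do so even
after they have been multiplied by $\lambda$.

\subsection{Clocks}

\begin{de}
A \emph{clock system} consists of a frame, operators $u,w,t,T$, elements $\Lambda,\Theta\le v_1$,
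and cuts $e,E_+,E_-$ of $v_1$. With $\Lambda'=\Lambda\wedge u\Lambda$ and
$\Theta'=w(\Theta\wedge u^{-1}\Theta)$, we require:
\begin{itemize}
\item[\textup{(C1)}] $u$ commutes with $w$, $t$ and $T$; both $t$ and $T$ fix $\Lambda$;
\item[\textup{(C2)}] $(\Lambda,\Theta')$ is a cut of $\Theta$;
\item[\textup{(C3)}] $u$ fixes $e$, and $ut^{\pm1}$ fixes $E_\pm$; the cut $e$ commutes with
$E_\pm$; all three cuts split $\Lambda$;
\item[\textup{(C4)}]
$(E_\pm^\alpha\wedge\Lambda)\vee\Lambda'=(e^\alpha\wedge\Lambda)\vee\Lambda'$ for $\alpha=0,1$;
\item[\textup{(C5)}] $T$ exchanges the halves of $e$ and fixes each $E^\alpha_\pm\wedge\Lambda'$.
\end{itemize}
\end{de}

For every $k\ge2$ there is an exact solution over any field. Let $V$ have the basis
$(i,j,b)\in\Z_{2k}\times\Z_{2k}\times\{0,1\}^{\Z_k}$. The operators $u$ and $w$ increase $i$ and $j$
by one. The operator $t$ rotates the word, $(tb)_r=b_{r-1}$, and $T$ flips $b_0$. The cuts $e$ and
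$E_\pm$ sort the basis by the bits $b_0$ and $b_{\pm i}$. The subspace $\Theta$ is spanned by the
triangle $i,j\ge0$, $i+j<k$, and $\Lambda$ by its side $j=0$. The dimensions of $\Lambda$, $\Lambda'$
and $\Theta$ are $k2^k$, $(k-1)2^k$ and $\binom{k+1}22^k$.

\begin{lem}\label{lem-clock}
Consider a clock system with error $\delta$ in which, up to $\delta$,
$$
h(\Lambda)=kM,\qquad h(\Lambda')=(k-1)M,\qquad h(\Theta)=\tbinom{k+1}2M
$$
for some real $M$. Then there is an element $y$ such that, with error $k^{O(1)}\delta$, the pair
$(y,\Lambda')$ is a cut of $\Lambda$ and there is a $k$-cube on $y$.
\end{lem}
\begin{proof}
All statements below hold up to $k^{O(1)}\delta$. We compute powers with exponents $O(k)$ by repeated
squaring, and meets of $O(k)$ elements along balanced trees. The laws of exponents for commuting
operators then take $O(\log k)$ rounds, with one binary digit per round. So does the passage of a
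containment, an invariance or a splitting through one of these trees. Numerical inequalities are simply
added, with their errors.

Put $\Lambda^{(j)}=\bigwedge_{i=0}^ju^{-i}\Lambda$ and $\Theta^{(j)}=\bigwedge_{i=0}^ju^{-i}\Theta$. The
elements $\Lambda^{(j)}$ and $u^{-j-1}\Lambda'$ lie below $u^{-j}\Lambda$, and their meet is
$\Lambda^{(j+1)}$. By \eqref{modular}, $h(\Lambda^{(j+1)})\ge h(\Lambda^{(j)})-M$. Hence
\begin{equation}\label{lower}
h(\Lambda^{(j)})\ge(k-j)M .
\end{equation}
On the other hand, $w\Theta^{(j+1)}\le u^{-i}\Theta'$ for $0\le i\le j$. So
$w\Theta^{(j+1)}\le\Theta^{(j)}\wedge\Theta'$, while $\Lambda^{(j)}\le\Theta^{(j)}\wedge\Lambda$. By (C2),
$h(\Theta^{(j)})\ge h(\Theta^{(j+1)})+h(\Lambda^{(j)})$, and therefore
$$
\tbinom{k+1}2M=h(\Theta)\ge\sum_{j=0}^kh(\Lambda^{(j)}).
$$
So \eqref{lower} is an equality for all $j\le k$. Put $y=\Lambda^{(k-1)}$. Then $h(y)=M$ and
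$y\wedge\Lambda'=u\Lambda^{(k)}=0$. Comparing sizes, we see that $(y,\Lambda')$ is a cut of $\Lambda$. By the
definition of $y$,
\begin{equation}\label{inside}
u^iy\le\Lambda'\qquad(0<i<k).
\end{equation}

By (C1), $t$ and $T$ fix every $u^i\Lambda$ and every $u^iy$. In particular
$u^i\Lambda=(ut^{\pm1})^i\Lambda$. By (C3), the cuts $e,E_\pm$ split every $u^i\Lambda$, and hence $\Lambda'$ and
every $u^iy$. Take the meet of (C4) with $y$, computing each side in the product decomposition given by its
cut. Since $y\wedge\Lambda'=0$, we get $E_\pm^\alpha\wedge y=e^\alpha\wedge y$.

Define cuts $f_j$ of $y$ by $f_j^\alpha=t^j(e^\alpha\wedge y)$. For $0<i<k$,
$$
u^if_0^\alpha=e^\alpha\wedge u^iy,\qquad
u^if_{\pm i}^\alpha=(ut^{\pm1})^i(E^\alpha_\pm\wedge y)=E_\pm^\alpha\wedge u^iy .
$$
These are the restrictions of two commuting cuts to an element that both split. So $f_0$ commutes with
$f_{\pm i}$. By (C5) and \eqref{inside}, $T$ fixes $E_\pm^\alpha\wedge u^iy$. As $T$ commutes with $u$, it fixes
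$f_{\pm i}$. It also exchanges the halves of $f_0$. Applying powers of $t$, we conclude that the cuts $f_j$ and
the operators $t^jTt^{-j}$, $1\le j\le k$, form a $k$-cube on $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-kc}}

For (a), take an element of maximal complexity in the Cartesian power $T(a)^\lambda$, and regard it as an
$n$-tuple $b$. The bounds on projections and fibres give $K(b_S)\le\lambda K(a_S)$ and
$K(b|b_S)\le\lambda K(a|a_S)$, while $K(b)\ge\lambda K(a)$, all up to $O(\log N)$. By the Kolmogorov--Levin
theorem these bounds are tight.

For (b), let $\lambda$ be a non-integer. There is a prime $p$ for which $p^\lambda$ is not an integer. Otherwise
$q^\lambda$ would be an integer for every positive integer $q$. The finite difference of order
$\lceil\lambda\rceil$ of this sequence would then be an integer. But by the mean value theorem it is non-zero and
tends to $0$.

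Take the above solution of the clock system over $\F_p$, and form the subspaces $W_{\tau,i}$ of $V^8$. Their
number $n$ does not depend on $k$ or $p$. Choose a linear functional on $V^8$ of maximal complexity. Let the
string $a_{\tau,i}$ list its values on a basis of $W_{\tau,i}$ computed from $k$ and $p$. As in (a) (see
also~\cite{HRSV}),
$$
K(a_S)=\dim W_S\cdot\log p+O(\log N),\qquad N=K(a)=\Theta(k^22^k).
$$
Suppose that for infinitely many $k$ some complexity profile is within $D=N/(\log N)^c$ of $\lambda\vec K(a)$.
Typization turns it into $O(D)$-flat random variables, to which Lemma~\ref{lem-profile} applies with
$\kappa=\lambda\log p$. We get a clock system as in Lemma~\ref{lem-clock}, with $\delta=O(D)$ and
$M=2^k\lambda\log p$.

This gives a $k$-cube on an element $y$ with error $k^{O(1)}D$. Since $(y,\Lambda')$ is a cut of $\Lambda$,
\eqref{pinsker} shows that the first component of $y$ satisfies
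$$
\expect\bigl|\imath(y_1)-\imath(\xi_{\Lambda,1})+\imath(\xi_{\Lambda',1})\bigr|\le k^{O(1)}D .
$$
Hence $\expect|\imath(y_1)-M|\le k^{O(1)}D$. The exponents of $k$ do not depend on $\lambda$ or $p$. So for a large
enough absolute constant $c$, Theorem~\ref{th-int} applies, with $h(y)/2^k\to\lambda\log p$. It says that
$p^\lambda$ is an integer, a contradiction. \qed

\section{Conclusion}

The optimal information rate of an access structure describes a limit, and we have seen that exponentially long
secrets may be needed to approach it. Neither non-linear schemes nor a sufficiently small inverse polylogarithmic
leak remove this cost. Likewise, the entropy profiles and the complexity profiles have the same limit cone, but for
long enough tuples the set of complexity profiles is stable only under integer factors.

Our examples are large, and we made no attempt to optimize the exponent $c$. We do not know whether non-integer
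scaling already fails for four strings, or how few participants suffice for slow amortization. It would also be
interesting to decide whether the $O(N/\log N)$ extra bits in Theorem~\ref{th-ss}(a) are optimal for our access
structure.

\end{document}
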